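# Implicit Online Learning without Subgradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Cheng, Vishwanathan, Schuurmans, Wang and Caelli for ILK (implicit online learning with kernels). The proof compares each update with two kinds of competitor, one moved towards the batch hypothesis and one moved towards the origin. It uses no subgradient, no formula for the update and no batch minimizer, and it yields a smaller constant. We also show that the accompanying mistake bound is false as printed, and derive a corrected version from the same one-step inequality.

## 1 Introduction

An online learner holds a hypothesis $f_t$, is charged for its prediction on an observation $(\boldsymbol x_t,y_t)$, and then chooses $f_{t+1}$. In the framework of Kivinen and Warmuth [2], this choice balances the risk on the current observation against the distance from $f_t$. The update is called *implicit* when the resulting minimization problem is solved without linearizing the risk.

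Cheng et al. [1] study such updates in a reproducing kernel Hilbert space (RKHS) $\mathcal H$ with kernel $k$ on instance-label pairs. Put $\phi_t(y):=k((\boldsymbol x_t,y_t),\cdot)-k((\boldsymbol x_t,y),\cdot)$. Their graph-structured loss, with margins $\Delta$, and their regularized risk are

$$L_t(f):=\max_{y\ne y_t}\big(\Delta(y_t,y)-\langle f,\phi_t(y)\rangle\big)_+,\qquad R_t(f):=\frac\lambda2\|f\|^2+CL_t(f),$$

where $C>0$. We assume throughout that $\|\phi_t(y)\|\le X$ for all $t$ and $y$, with $X>0$. (Theorem 3 of [1] misprints $y$ as $y_t$ in this hypothesis.) Thus $CL_t$ is convex and Lipschitz with constant $G:=CX$.

We take the main theorem of [1] to be its Theorem 3: with learning rate $\eta t^{-1/2}$, the cumulative risk of ILK exceeds that of any fixed $g\in\mathcal H$ by at most $a\sqrt T+b$, for explicit constants $a$ and $b$. For the method of proof, [1] refers to Kivinen et al. [3].

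In this paper we prove that theorem in full by comparing values of the function that the update minimizes. The whole argument consists of Lemma 1 and the two paragraphs that prove Theorem 3. We also repair the other theorem of [1], a mistake bound. Our theorems carry the same numbers as theirs.

## 2 Implicit Updates as Minimizers

Let $\lambda\ge0$ and $\eta_t>0$. ILK starts at $f_1=0$ and takes $f_{t+1}$ to be the minimizer of the continuous, strongly convex function

$$J_t(f):=\frac{\|f-f_t\|^2}{2\eta_t}+\frac\lambda2\|f\|^2+\ell_t(f). \tag{1}$$

All we require is that

$$\ell_t\text{ is convex and $G$-Lipschitz},\qquad 0\le \ell_t\le CL_t,\qquad \ell_t(f_t)=CL_t(f_t). \tag{2}$$

This covers both descriptions of ILK in [1], which can differ when there are more than two labels.

**Exact Update** The choice $\ell_t=CL_t$ gives the defining rule, equation (8) of [1].

**Closed-Form Update** Let the runner-up label $y_t^*$ maximize $\Delta(y_t,y)-\langle f_t,\phi_t(y)\rangle$ over $y\neq y_t$. Write $\phi=\phi_t(y_t^*)$ and take $\ell_t(f)=C(\Delta(y_t,y_t^*)-\langle f,\phi\rangle)_+$, which satisfies (2). With $\tau_t:=\eta_t\lambda/(1+\eta_t\lambda)$, completing the square in (1) gives $f_{t+1}=(1-\tau_t)f_t+\alpha\phi$. For $\phi\ne0$, the coefficient $\alpha$ minimizes

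$$\frac{\alpha^2}{2(1-\tau_t)\eta_t}+C(\hat\alpha-\alpha)_+,\qquad \hat\alpha:=\frac{\Delta(y_t,y_t^*)-(1-\tau_t)\langle f_t,\phi\rangle}{\|\phi\|^2}.$$

So $\alpha$ is $\hat\alpha$ clipped to $[0,(1-\tau_t)\eta_tC]$. This is equation (18) of [1], written there for $\eta_t=1$. We will not need this formula again.

### 2.1 The One-Step Inequality

The following lemma is a deterministic form of a standard estimate for proximal steps on lower models of a loss (see *e.g.* Davis and Drusvyatskiy [4]).

**Lemma 1** *For every $g\in\mathcal H$,*

$$\Big(CL_t(f_t)-\frac{\eta_tG^2}{2}\Big)_++\frac\lambda2\|f_{t+1}\|^2\le R_t(g)+\frac{\|g-f_t\|^2}{2\eta_t}-\Big(\frac1{2\eta_t}+\frac\lambda2\Big)\|g-f_{t+1}\|^2. \tag{3}$$

**Proof** We show that $J_t(f_{t+1})$ lies between the two sides. Put $r=\|f_{t+1}-f_t\|$. The quantity $\ell_t(f_{t+1})+r^2/(2\eta_t)$ is nonnegative, and it is at least

$$\ell_t(f_t)-Gr+\frac{r^2}{2\eta_t}\ge CL_t(f_t)-\frac{\eta_tG^2}2.$$

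This gives the lower bound.

For the upper bound, put $c=\frac1{2\eta_t}+\frac\lambda2$. Since $J_t-c\|\cdot\|^2$ is convex, for $0<s<1$ we have

$$J_t(f_{t+1})\le J_t\big((1-s)f_{t+1}+sg\big)\le(1-s)J_t(f_{t+1})+sJ_t(g)-s(1-s)c\|g-f_{t+1}\|^2.$$

Hence $J_t(f_{t+1})\le J_t(g)-(1-s)c\|g-f_{t+1}\|^2$. Let $s\to0$ and use $\ell_t(g)\le CL_t(g)$. ∎

## 3 Theoretical Analysis

Both theorems come from summing (3). The two subsections are independent.

### 3.1 Mistake Bound

As in [1], call $(g_1,\dots,g_T)$ a $(T,B,D_1,D_2)$ *bounded* sequence if

$$\|g_t\|\le B\ \text{ for all }t,\qquad\sum_{t<T}\|g_t-g_{t+1}\|\le D_1,\qquad\sum_{t<T}\|g_t-g_{t+1}\|^2\le D_2.$$

Round $t$ is a *mistake* if $\langle f_t,\phi_t(y_t^*)\rangle\le0$, and $M$ is the number of mistakes.

Theorem 2 of [1] fails as printed (see Section 4). We keep its bound and make two changes to its hypotheses. The parameter $\mu$ bounds an average margin from below, rather than being an average difference of margins. The product $\eta C$, left free in [1], is tuned as in [3].

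**Theorem 2** *Fix $B,\mu>0$ and $K,D_1,D_2\ge0$. Let $S=\frac{X^2}4\big(B^2+BD_1+B\sqrt{TD_2}\big)$ and*

$$M_0=\frac K\mu+\frac{2S}{\mu^2}+2\Big(\frac K\mu+\frac S{\mu^2}\Big)^{1/2}\Big(\frac S{\mu^2}\Big)^{1/2}.$$

*Run ILK with $\eta_t=\eta$, $\lambda=\frac1{B\eta}\sqrt{D_2/T}$ and $\eta C=\frac2{X^2}\sqrt{S/M_0}$. Suppose that some $(T,B,D_1,D_2)$ bounded sequence has $\sum_tL_t(g_t)\le K$, and that the sum of $\Delta(y_t,y_t^*)$ over the mistakes is at least $\mu M$. Then $M\le M_0$.*

**Proof** Put $\epsilon=\eta\lambda$, $z=\eta CX^2/2=\sqrt{S/M_0}$, $g_{T+1}=g_T$ and $P_t=\frac12\|f_t\|^2-\langle f_t,g_t\rangle$. Take $g=g_t$ in (3), multiply by $\eta$ and expand the squares:

$$\eta C\big[(L_t(f_t)-z)_+-L_t(g_t)\big]\le P_t-P_{t+1}+\langle(1+\epsilon)g_t-g_{t+1},f_{t+1}\rangle-\epsilon\|f_{t+1}\|^2. \tag{4}$$

If $D_2=0$, the last two terms vanish. Otherwise we maximize them over $f_{t+1}$, as in [3], and find that their sum over $t$ is at most

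$$\sum_{t=1}^T\frac{(\epsilon B+\|g_t-g_{t+1}\|)^2}{4\epsilon}\le\frac{\epsilon TB^2}4+\frac{BD_1}2+\frac{D_2}{4\epsilon}=\frac{BD_1+B\sqrt{TD_2}}2.$$

Since $P_1=0$ and $P_{T+1}\ge-B^2/2$, the right sides of (4) sum to at most $2S/X^2$. On a mistake $L_t(f_t)\ge\Delta(y_t,y_t^*)$, so

$$M(\mu-z)\le K+S/z.$$

Finally, $\sqrt{M_0}$ is the positive root of $\mu x^2=K+2\sqrt S\,x$. Therefore $M_0(\mu-z)=K+S/z>0$, and $M\le M_0$. ∎

For the binary or multiclass hinge loss with constant margin $\rho$, the margin hypothesis always holds with $\mu=\rho$. When $D_2=0$, the argument reduces to the usual mistake analysis of PA-I by Crammer et al. [5].

### 3.2 Convergence Analysis

We now prove the main theorem. The statement in [1] has $4\eta C^2X^2$ where ours has $\eta C^2X^2$, and is otherwise the same.

**Theorem 3** *Let $\lambda>0$, and run ILK with $\eta_t=\eta t^{-1/2}$ on any observations satisfying $\|\phi_t(y)\|\le X$. Then for every $g\in\mathcal H$,*

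$$\sum_{t=1}^TR_t(f_t)\le\sum_{t=1}^TR_t(g)+a\sqrt T+b,$$

*where $U=\frac{CX}\lambda$, $a=\eta C^2X^2+\frac{2U^2}\eta$ and $b=\frac{U^2}{2\eta}$. In particular, the average risk of ILK exceeds the minimum average batch risk by at most $O(T^{-1/2})$.*

**Proof** Let $u$ be a unit vector and $r>U$. For any $G$-Lipschitz $\ell$, moving from $ru$ to $Uu$ lowers $\frac\lambda2\|\cdot\|^2+\ell$ by at least

$$\frac\lambda2(r^2-U^2)-G(r-U)=\frac\lambda2(r-U)^2>0.$$

The move therefore lowers every $R_t$, so we may assume $\|g\|\le U$. If $\|f_t\|\le U$, it also lowers $\|\cdot-f_t\|^2$, by $(r-U)(r+U-2\langle u,f_t\rangle)>0$, and so $ru$ cannot minimize $J_t$. Hence $\|f_t\|\le U$ and $\|g-f_t\|\le2U$ for all $t$.

Now drop the positive part in (3) and sum over $t$. Because $f_1=0$, we have $\sum_{t\le T}\|f_t\|^2\le\sum_{t\le T}\|f_{t+1}\|^2$. Discarding the nonpositive term in $\|g-f_{T+1}\|^2$ gives

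$$\sum_{t=1}^T\big(R_t(f_t)-R_t(g)\big)\le\frac{G^2}2\sum_{t=1}^T\eta_t+\frac{\|g\|^2}{2\eta}+\frac12\sum_{t=2}^T\Big(\frac{\sqrt t-\sqrt{t-1}}\eta-\lambda\Big)\|g-f_t\|^2. \tag{5}$$

The first term is at most $\eta G^2\sqrt T$, since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. The second is at most $b$. In the third, omit $-\lambda$ and use $\|g-f_t\|\le2U$. The sum then telescopes to at most $2U^2\sqrt T/\eta$. ∎

The proof applies unchanged to any nonnegative convex $X$-Lipschitz loss, including the logistic loss. Since $-\lambda$ was omitted, even the limit in Lemma 1 is unnecessary here: $s=\tau_t$ already gives $(1-s)c=1/(2\eta_t)$. Theorem 3 thus uses the minimality of $f_{t+1}$ against at most two points per round.

Keeping $-\lambda$ gives more. The coefficients in the last sum of (5) decrease with $t$, so the positive ones are those with $2\le t\le n$, for some $n\ge1$. They add up to at most $\sqrt{n-1}/\eta-\lambda(n-1)\le1/(4\eta^2\lambda)$. Hence

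$$\sum_{t=1}^T\big(R_t(f_t)-R_t(g)\big)\le\eta C^2X^2\sqrt T+b+\frac{U^2}{2\eta^2\lambda},$$

and the term $2U^2\sqrt T/\eta$ can be replaced by a constant.

## 4 Counterexamples

Two examples explain why we altered the mistake bound, and why we make no claim for SILK, the bounded-memory variant of ILK. Neither affects Theorem 3.

**The Printed Mistake Bound** In [1], $\mu$ is the average of $\Delta(y_t,y_t^{g*})-\Delta(y_t,y_t^*)$, where $y_t^{g*}$ is the runner-up label of $g_t$. The index set of this average is not defined there, so we allow any set of rounds that contains the mistakes. When $K=D_1=D_2=0$, and hence $\lambda=0$, the claim is $M\le B^2X^2/\mu^2$ (equation (21) of [1]).

Fix any $\eta,C>0$ and an integer $m\ge5/(\eta C)$. Use labels $\{0,1,2\}$, with $y_t=0$ always, $\Delta(0,1)=1$ and $\Delta(0,2)=5$. For orthonormal $e_0,\dots,e_n$ and $T=m+n$, set

$$\phi_t(2)=e_0\ \ (t\le T),\qquad\phi_t(1)=e_0\ \ (t\le m),\qquad\phi_{m+i}(1)=e_i\ \ (1\le i\le n).$$

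These vectors arise from the kernel whose feature map sends $(\boldsymbol x_t,0)$ to $0$ and $(\boldsymbol x_t,y)$ to $-\phi_t(y)$ for $y=1,2$. Here $X=1$, and $g=5e_0+2\sum_{i\ge1}e_i$ has zero loss, with $B^2=25+4n$.

In the first $m$ rounds both runner-up labels are $2$, and either form of ILK reaches $5e_0$. In round $m+i$ we have $\langle f_t,e_i\rangle=0$, $y_t^*=1$ and $y_t^{g*}=2$. This round is a mistake, and the update changes only the $e_i$ coordinate. Thus $M\ge n$ and $\mu\ge4n/(n+m)$. The claimed bound is at most $n/4+O(1)$, so it fails for large $n$.

**A Fixed Buffer** A remark in [1] extends the convergence theorem to SILK, which stores at most $\omega$ observations. For fixed $\omega$ this is ruled out by the usual obstruction to learning on a budget (see Dekel et al. [6]). Take the binary hinge loss with margin $1$, and $\omega+1$ positive instances with orthonormal features $e_i$. In each round, present an instance that is absent from the buffer. Then $R_t(f_t)\ge C$, whereas $g=s\sum_ie_i$ has

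$$R_t(g)=\tfrac\lambda2(\omega+1)s^2+C(1-s)<C$$

for a small fixed $s>0$. The excess cumulative risk grows linearly in $T$.

## 5 Outlook and Discussion

Regret bounds for implicit updates were given after [1] by Kulis and Bartlett [7], McMahan [8], Song et al. [9], and Campolongo and Orabona [10]. The shortest earlier route to Theorem 3 that we know combines Lemma 1 of [9], or Section 5 of [10], with norm estimates in the style of [3]. Those estimates are needed because the general regret bounds assume bounded distances and gradients, while ILK works on all of $\mathcal H$, where $R_t$ is not Lipschitz. The two routes compare as follows.

| Step | Earlier route | This paper |
|---|---|---|
| Progress towards $g$ | Optimality condition, subgradient inequality, three-point identity | Comparison along a segment |
| Passing from $f_{t+1}$ to $f_t$ | A second subgradient, of $R_t$ at $f_t$ | Lipschitz property of the loss |
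| Gradient of the risk | Bounded by $2G$ along the trajectory | Not needed |
| Bound on $f_t$ | Recursion from the update equation | One radial comparison |
| Bound on $g$ | Existence and norm of the batch minimizer | The same comparison |
| Summation | Telescoping | Telescoping |

The saving is in the auxiliary steps, and we claim no new regret principle. The telescoping sum is that of Zinkevich [11] and of [3], and the radius $U$ also comes from [3]. Charging the regularizer at $f_{t+1}$, which removes the gradient bound and with it the factor $4$, is a device of Duchi et al. [12]. Using $-\lambda$ to offset the growth of $1/\eta_t$ goes back to Hazan et al. [13]. We have not seen the full version announced in [1], nor examined the related convergence analysis in [14], so our comparison does not extend to them.

For SILK, Section 4 shows that a convergence theorem must let the buffer grow or restrict the data. Determining how much of either is needed is a natural next step.
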